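\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\X}{\mathcal X}
\newcommand{\A}{\mathcal A}
\newcommand{\M}{\mathcal M}
\newcommand{\bigO}{\mathcal O}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Convergence Rate of the Incremental Gradient Method\\ for Nonsmooth Component Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The incremental gradient method minimizes a sum of convex functions by stepping along one component (sub)gradient at a time. For a strongly convex sum and stepsize $\alpha_k=R/k^s$, G\"urb\"uzbalaban, Ozdaglar and Parrilo proved that the distance to the minimizer is $\bigO(1/k^s)$ if the components are smooth. Without smoothness the known rate is $\bigO(1/k^{s/2})$. We show that the faster rate holds, for the same method and stepsizes, on two large classes of nonsmooth problems. The first consists of piecewise smooth components, subject to a regularity condition that is automatic if the kinks are flat, if the strong convexity comes from smooth terms, or if only one component is nonsmooth. This class contains support vector machines and all convex piecewise linear-quadratic components, and no strict complementarity is needed. The second consists of arbitrary convex semialgebraic components after almost every linear perturbation. In both cases the rate for $s=1$ improves from $\bigO(1/\sqrt k)$ to $\bigO(1/k)$, which is tight. The main proof measures the distance from the iterate to a small convex body whose shape is adapted to the kinks. Examples in the plane show that the additional hypotheses cannot be dropped.
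\end{abstract}

\section{Introduction}

Let $f_1,\dots,f_m:\R^n\to\R$ be convex functions, not necessarily differentiable. We study the problem
\begin{equation}\label{problem}
\min_{x\in\R^n} f(x),\qquad f=\sum_{i=1}^m f_i,
\end{equation}
when $f$ is strongly convex with constant $c>0$ and minimizer $x^*$. Nondifferentiable components are common in estimation problems, where they come from hinge, absolute-value and quantile losses and from sparsity penalties.

The \emph{incremental gradient (IG) method} visits the components in turn. Its $k$th cycle is
\begin{equation}\label{IG}
x_{i+1}^k=x_i^k-\alpha_k g_i^k,\qquad g_i^k\in\partial f_i(x_i^k),\qquad i=1,\dots,m,
\end{equation}
and the next cycle starts from $x_1^{k+1}=x_{m+1}^k$. For nondifferentiable components it is also called the incremental subgradient method. We allow any choice of subgradients, take $\alpha_k=R/k^s$ with $R>0$ and $s\in[0,1]$, and measure progress by $\dist_k=\|x_1^k-x^*\|$.

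Nedi\'c and Bertsekas \cite{NB} proved that $\dist_k=\bigO(1/\sqrt k)$ for a suitable stepsize $R/k$. G\"urb\"uzbalaban, Ozdaglar and Parrilo \cite{GOP} obtained faster rates for twice continuously differentiable components. Assuming bounded iterates, they showed that
\begin{equation}\label{rates}
\dist_k=\begin{cases}
\bigO(1/k^{s}) & \text{if } 0<s<1,\\
\bigO(1/k) & \text{if } s=1,\ Rc>1,\\
\bigO(\log k/k) & \text{if } s=1,\ Rc=1,\\
\bigO(1/k^{Rc}) & \text{if } s=1,\ Rc<1.
\end{cases}
\end{equation}
For a small constant stepsize $\alpha$, their result gives
\begin{equation}\label{rateconst}
\dist_{k+1}\le M\big((1-c\alpha)^k+\alpha\big)
\end{equation}
with $M$ independent of $k$ and $\alpha$.

Later work has refined both results while keeping the gap between them. For components with Lipschitz gradients there are nonasymptotic upper bounds \cite{MKR,Nguyen,LZ} and lower bounds \cite{SS,KCY}. One nonsmooth regularizer can be added if it is handled by a proximal step after each cycle \cite{MKRprox,LZ,Li}. When the components themselves are nonsmooth, the last-iterate bound of Liu and Zhou \cite{LZ} for strongly convex regularized problems is $\tilde\bigO(1/k)$ in objective value, which gives $\tilde\bigO(1/\sqrt k)$ in distance. Faster convergence is known if $f$ grows linearly away from its minimizers \cite{LZSL}, but this fails whenever $f$ is smooth along some line through $x^*$. Davis, Drusvyatskiy and Jiang \cite{DDJ,DDJnormal} analyze stochastic subgradient methods near a nondegenerate active manifold, where sampling noise limits the rate to $1/\sqrt k$.

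We show that \eqref{rates} and \eqref{rateconst} do not require differentiability. Theorem \ref{thm:main} establishes them for piecewise smooth components under a regularity condition. It covers the smooth convex components of \cite{GOP}, support vector machines, the elastic net, and $\ell_2$-regularized quantile regression. The minimizer may lie on any number of kinks, and it may be degenerate. To our knowledge the result is new even for $m=1$, that is, for the ordinary subgradient method. Theorem \ref{thm:generic} gives the same rates for all convex semialgebraic components, including group and spectral norms, after almost every linear perturbation. For both classes, the number of constant-stepsize cycles needed to come within $\varepsilon$ of $x^*$ falls from the $\bigO(\varepsilon^{-2}\log(1/\varepsilon))$ of \cite{NB} to $\bigO(\varepsilon^{-1}\log(1/\varepsilon))$.

We also show where these results stop. Tangential curved kinks in different components can slow the method to exactly $1/\sqrt k$, and a degenerate Euclidean norm can force a distance of order at least $k^{-2/3}$. Within our first class, the constant in the rate must depend on the angles between the kinks. Our results are therefore rates for each fixed problem, and they are compatible with worst-case bounds that involve only Lipschitz and strong convexity constants.

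The analysis in \cite{GOP} treats a cycle as a gradient step whose gradient has an error of size $\bigO(\alpha_k)$. Near a kink that error does not tend to zero. We instead choose a Lyapunov function that the jumps of the subgradients cannot increase, namely the distance to a shrinking convex body. Bodies of this kind were used by Dupuis and Ishii \cite{DI} for the Skorokhod problem. Related boundedness results are known for the perceptron \cite{BL}, for successive projections \cite{ADW}, and for perturbed subgradient flows of polyhedral functions \cite{STG}. Our contribution is to combine this geometry with the curvature of the smooth pieces, which recovers the contraction factor $1-c\alpha_k$ of the smooth theory.

\paragraph{Notation.} The norm is Euclidean. For a closed set $\Omega$, $d(x,\Omega)$ is the distance from $x$ to $\Omega$, and $P_\Omega$ is the projection when $\Omega$ is convex. We call a function \emph{smooth} if it is differentiable and its gradient is locally Lipschitz.

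\section{Preliminaries}

We need two lemmas. The first is due to Chung \cite{Chung}; see also \cite[Section 2]{GOP}.

\begin{lemma}\label{lem:chung}
Let $0<s\le1$ and $a,b,t>0$. Suppose that $u_k\ge0$ and that
$u_{k+1}\le(1-a/k^s)u_k+b/k^{s+t}$ for all large $k$. If $s<1$, then $u_k=\bigO(k^{-t})$. If $s=1$, then $u_k$ is $\bigO(k^{-t})$ for $a>t$, is $\bigO(k^{-a}\log k)$ for $a=t$, and is $\bigO(k^{-a})$ for $a<t$.
\end{lemma}

The second provides the convex body. It is a form of the geometric condition in \cite{DI}, and we include a proof.

\begin{lemma}\label{lem:body}
For every finite set $\A\subset\R^n$ there is a compact convex set $B\ni0$ such that, for all $\beta>0$, $z\in\R^n$ and $a\in\A$,
\begin{equation}\label{body}
\ip za\ge-\beta\quad\Longrightarrow\quad \ip{z-P_{\beta B}z}{a}\ge0 .
\end{equation}
\end{lemma}

\begin{proof}
By scaling, take $\beta=1$. We may discard $a=0$. If no vector remains, the unit ball will do. Otherwise, let $\mathcal F$ be the finite family consisting of $\R^n$ and all intersections of hyperplanes $a^\perp$, $a\in\A$. Put
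\[
\ell=\dim\operatorname{span}\A,\qquad \Delta=\max_{a\in\A}\|a\|,\qquad
\theta=\min\{\|P_Fa\|:F\in\mathcal F,\ a\in\A,\ P_Fa\ne0\}.
\]
Define $t_0=0$, $t_{j+1}=\big(t_j^2+(1+\Delta t_j)^2/\theta^2\big)^{1/2}$, $\rho=1+t_\ell$, and
\[
B=\big\{b:\ \|P_Fb\|^2\le\rho^2-t_{\operatorname{codim}F}^2\ \text{ for all }F\in\mathcal F\big\}.
\]
This set is closed and convex, and every constraint is strict at $0$. The constraint for $F=\R^n$ gives $\|b\|\le\rho$ on $B$.

Suppose that the constraint for $F$, of codimension $j$, is active at $b\in B$, and that $\ip{P_Fb}{a}<0$ for some $a\in\A$. Then $P_Fa\neq0$. The subspace $F'=F\cap a^\perp\in\mathcal F$ has codimension $j+1$ and is the orthogonal complement of $P_Fa$ in $F$. Hence
\[
\frac{\ip{P_Fb}{a}^2}{\|P_Fa\|^2}=\|P_Fb\|^2-\|P_{F'}b\|^2\ge t_{j+1}^2-t_j^2=\frac{(1+\Delta t_j)^2}{\theta^2},
\]
so $\ip{P_Fb}{a}\le-(1+\Delta t_j)$. Also $\|b-P_Fb\|^2=\|b\|^2-\|P_Fb\|^2\le t_j^2$. Together these give $\ip ba\le-1$.

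Now let $b=P_Bz$. By the Karush--Kuhn--Tucker conditions, $z-b$ is a nonnegative combination of the vectors $P_Fb$ for active $F$. If $\ip{z-b}{a}<0$, one of these vectors has a negative inner product with $a$. Then $\ip ba\le-1$, and so $\ip za<-1$. This is the contrapositive of \eqref{body}.
\end{proof}

\section{Convergence rate analysis for IG}

\subsection{A first estimate for convex component functions}

The following two assumptions are those of \cite{GOP} with differentiability removed.

\begin{assumption}\label{as:convex}
Each $f_i:\R^n\to\R$ is convex, and $f-\frac c2\|\cdot\|^2$ is convex for some $c>0$.
\end{assumption}

\begin{assumption}\label{as:bounded}
All iterates $x_i^k$ lie in a closed ball $\X$ centered at $x^*$.
\end{assumption}

Let $G$ bound the norms of all component subgradients on $\X$. In the proofs we translate coordinates so that $x^*=0$. The letter $C$ denotes a constant that may change from line to line. Constants may depend on the components and on $\X$, and on $R$ and $s$ when $s>0$. When $s=0$, we take $\alpha_k=\alpha\le\bar\alpha$ for a sufficiently small constant $\bar\alpha$, and no constant depends on $\alpha$.

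Within a fixed cycle we write $x=x_1^k$, $x^+=x_1^{k+1}$, $x_i=x_i^k$ and $\alpha=\alpha_k$. Then
\begin{equation}\label{cycle}
x^+=x-\alpha g,\qquad g=\sum_{i=1}^m g_i,\qquad g_i\in\partial f_i(x_i),\qquad \|x_i-x\|\le mG\alpha .
\end{equation}
The subgradient inequality at $x_i$ gives $f_i(z)\ge f_i(x)+\ip{g_i}{z-x}-2G\|x_i-x\|$. Summing over $i$,
\begin{equation}\label{epssub}
\ip{g}{x-z}\ge f(x)-f(z)-2m^2G^2\alpha\qquad\text{for all }z\in\R^n .
\end{equation}
Strong convexity gives $f(x)-f(x/2)\ge\frac12(f(x)-f(0))+\frac c8\|x\|^2\ge\frac{3c}8\|x\|^2$. Taking $z=x/2$ in \eqref{epssub} and expanding $\|x-\alpha g\|^2$, we obtain
\begin{equation}\label{slow}
\dist_{k+1}^2\le\big(1-\tfrac32c\alpha_k\big)\dist_k^2+9m^2G^2\alpha_k^2 .
\end{equation}
This is the type of recursion used in \cite{NB}. To record what it implies, set
\[
\gamma_k=\begin{cases}
k^{-s}&\text{if }0<s<1,\\
k^{-t},\quad t=\min\{1,\tfrac54Rc\},&\text{if }s=1,\\
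\alpha+(1-\tfrac32c\alpha)^{k-1}&\text{if }s=0 .
\end{cases}
\]
Then, for all $k\ge1$,
\begin{equation}\label{gamma}
\alpha_k+\dist_k^2\le C\gamma_k,\qquad 0\le\gamma_k-\gamma_{k+1}\le C\alpha_k\gamma_{k+1},\qquad \gamma_k\le 2\gamma_{k+1}.
\end{equation}
For $s>0$, the bound on $\dist_k^2$ follows from \eqref{slow} and Lemma \ref{lem:chung}; when $s=1$ we use $t\le1$ and $t<\frac32Rc$. For $s=0$ it follows by iterating \eqref{slow}. The other inequalities follow directly from the definition of $\gamma_k$.

Our goal is a recursion for the distance itself with an error of order $\alpha_k\gamma_k$. The next lemma shows that this is enough.

\begin{lemma}\label{lem:reduce}
Let Assumptions \ref{as:convex} and \ref{as:bounded} hold. Suppose that there are a constant $\bar\gamma\in(0,1)$ and numbers $V_k$ such that, whenever $\gamma_k\le\bar\gamma$,
\begin{equation}\label{target}
0\le V_k\le C,\qquad \dist_k\le V_k+C\gamma_k,\qquad V_{k+1}\le(1-c\alpha_k)V_k+C\alpha_k\gamma_k .
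\end{equation}
Then \eqref{rates} holds if $s>0$, and \eqref{rateconst} holds if $s=0$.
\end{lemma}

\begin{proof}
For $s>0$, apply Lemma \ref{lem:chung} to $V_k$ with $a=Rc$. When $s=1$, note that $t=1$ if $Rc\ge1$, and $t>Rc$ if $Rc<1$.

Let $s=0$. While $\gamma_k>\bar\gamma$, boundedness gives $\dist_k\le C\gamma_k$, which suffices. Suppose that $k_1$ is the first index with $\gamma_{k_1}\le\bar\gamma$. Since $\gamma_1\ge1$, we have $\gamma_{k_1}\ge\bar\gamma/2$, and therefore $V_{k_1}\le C\gamma_{k_1}$. For $k\ge k_1$, summing two geometric series gives
\[
V_k\le C(1-c\alpha)^{k-k_1}\gamma_{k_1}+C\alpha\sum_{j=1}^{k-1}(1-c\alpha)^{k-1-j}\gamma_j
\le C\big((1-c\alpha)^{k-1}+\alpha\big).\qedhere
\]
\end{proof}

We call cycle $k$ \emph{late} if $\gamma_k\le\bar\gamma$. By \eqref{gamma}, we can choose $\bar\gamma$ so that late cycles have arbitrarily small stepsizes and stay in any prescribed neighborhood of $x^*$.

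\begin{remark}\label{rem:bounded}
Assumption \ref{as:bounded} is automatic for small constant stepsizes. Let $\X$ have radius $\dist_1+2$, and take $\alpha$ so small that $mG\alpha\le1$, $\frac32c\alpha\le1$ and $6m^2G^2\alpha\le c$. Then \eqref{slow} shows inductively that $\dist_k\le\dist_1+1$ and that all inner iterates lie in $\X$.

It is also automatic for $s>0$ if the subgradients grow at most linearly. For large $k$, inequality \eqref{slow} then holds with $C(1+\dist_k)$ in place of $G$. Hence $\dist_{k+1}^2\le(1-c\alpha_k)\dist_k^2+C\alpha_k^2$ for large $k$, and the iterates are bounded.
\end{remark}

\subsection{Rate for piecewise smooth component functions}

We call a function $q$ \emph{piecewise smooth at $x^*$} if some neighborhood of $x^*$ is covered by finitely many sets $\Omega_j$ with the following properties. Each $\Omega_j$ contains $x^*$ and is the closure of its interior, and $q$ agrees on $\Omega_j$ with a smooth function $h_j$. We call the $\Omega_j$ \emph{cells} and the $h_j$ \emph{pieces}.

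Every continuous selection of finitely many smooth functions has this form: take the closures of the interiors of the sets $\{q=h_j\}$, and keep those that contain $x^*$. In particular, this applies to functions built from smooth ones by finitely many sums, maxima and compositions.

If $q$ is also convex, then
\begin{equation}\label{subdiff}
\partial q(x)=\operatorname{conv}\{\nabla h_j(x):x\in\Omega_j\}\qquad\text{for $x$ near $x^*$}.
\end{equation}
Indeed, $\nabla h_j\in\partial q$ on the interior of $\Omega_j$, and hence on $\Omega_j$ by continuity. Conversely, for any direction $w$, some cell $\Omega_j$ contains $x+\tau w$ along a sequence $\tau\downarrow0$. This cell contains $x$, and $q'(x;w)=\ip{\nabla h_j(x)}{w}$. Thus the two sides of \eqref{subdiff} have the same support function.

\begin{assumption}\label{as:pw}
Each component is a sum $f_i=p_i+r_i$ of two convex functions on $\R^n$ that are piecewise smooth at $x^*$. The function $p=\sum_ip_i$ is strongly convex with constant $c$. The cells of the $p_i$ are linearly regular: there is $\chi>0$ such that, for every choice of one cell $\Omega^i$ of each $p_i$,
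\begin{equation}\label{linreg}
d\Big(x,\bigcap_{i=1}^m\Omega^i\Big)\le\chi\max_i d(x,\Omega^i)\qquad\text{for $x$ near $x^*$}.
\end{equation}
\end{assumption}

No condition is placed on the cells of the $r_i$. The assumption holds in each of the following cases.
\begin{itemize}
\item[(a)] \emph{The strong convexity comes from smooth terms.} The $p_i$ are smooth and convex with a strongly convex sum, and the $r_i$ are arbitrary convex piecewise smooth functions. Each $p_i$ has the single cell $\R^n$. Taking $r_i=0$ gives the smooth setting of \cite{GOP}. Taking $p_i=\frac c{2m}\|\cdot\|^2$ gives $\ell_2$-regularized problems such as support vector machines.
\item[(b)] \emph{The kinks are flat.} Assumption \ref{as:convex} holds and the $f_i$ are piecewise smooth with polyhedral cells, as piecewise linear-quadratic functions are. Take $r_i=0$. Then \eqref{linreg} follows from Hoffman's error bound \cite{Hoffman}.
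\item[(c)] \emph{Only one component is nonsmooth.} Assumption \ref{as:convex} holds, one component is piecewise smooth, and the others are smooth. Take $r_i=0$ and $\chi=1$. This includes the case $m=1$.
\end{itemize}

\subsubsection{Separating the kinks from the curvature}

We split the direction of a cycle into two parts. The first need not be small, but it is generated by a fixed finite set of vectors. The second behaves like the gradient of a smooth strongly convex function.

\begin{lemma}\label{lem:split}
Under Assumptions \ref{as:convex}, \ref{as:bounded} and \ref{as:pw}, there is a finite set $\A\subset\R^n$ such that in every late cycle
\[
g=\sum_{a\in\A}\lambda_a a+e,\qquad\lambda_a\ge0,
\]
where
\begin{gather}
\ip xa\ge-C(\|x\|^2+\alpha)\qquad\text{whenever }\lambda_a>0,\label{sign}\\
\|e\|\le C(\|x\|+\alpha),\qquad \ip ex\ge c\|x\|^2-C\alpha(\|x\|+\alpha).\label{curv}
\end{gather}
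\end{lemma}

\begin{proof}
Let $q$ range over the $2m$ functions $p_1,r_1,\dots,p_m,r_m$, and put $x_q=x_i$ if $q$ is $p_i$ or $r_i$. Denote the pieces of $q$ by $h_{qj}$, and let $L$ be a common Lipschitz constant for their gradients near $0$. Since $0\in\partial f(0)$, the sum rule gives vectors $\bar g_q\in\partial q(0)$ with $\sum_q\bar g_q=0$. Let $\A$ consist of the vectors
\[
a_{qj}=\nabla h_{qj}(0)-\bar g_q .
\]

By the sum rule and \eqref{subdiff}, $g=\sum_{q,j}\lambda_{qj}\nabla h_{qj}(x_q)$. Here $(\lambda_{qj})_j$ is a probability vector supported on the pieces whose cells contain $x_q$. Hence
\[
g=\sum_{q,j}\lambda_{qj}a_{qj}+e,\qquad e=\sum_{q,j}\lambda_{qj}e_{qj},\qquad e_{qj}=\nabla h_{qj}(x_q)-\nabla h_{qj}(0).
\]
We have $\|e_{qj}\|\le L\|x_q\|$, which gives the first bound in \eqref{curv}.

If $\lambda_{qj}>0$, then $\nabla h_{qj}(x_q)\in\partial q(x_q)$, while both $\bar g_q$ and $\nabla h_{qj}(0)$ belong to $\partial q(0)$. Monotonicity of $\partial q$ therefore gives two inequalities:
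\begin{equation}\label{twomono}
\ip{a_{qj}+e_{qj}}{x_q}\ge0,\qquad \ip{e_{qj}}{x_q}\ge0 .
\end{equation}
The first implies $\ip{a_{qj}}{x_q}\ge-L\|x_q\|^2$. Since $\|x_q-x\|\le mG\alpha$, this proves \eqref{sign}. The second shows that the terms coming from the $r_i$ contribute at least $-C\alpha(\|x\|+\alpha)$ to $\ip ex$.

The sum of the terms coming from the $p_i$ is a convex combination, with product weights, of vectors
\[
\tilde e=\sum_{i=1}^m\big(\nabla h^i(x_i)-\nabla h^i(0)\big),
\]
where $h^i$ is a piece of $p_i$ whose cell $\Omega^i$ contains $x_i$. By \eqref{linreg} there is $z\in\bigcap_i\Omega^i$ with $\|z-x\|\le\chi mG\alpha$. Then $\sum_i\nabla h^i(z)\in\partial p(z)$ and $\sum_i\nabla h^i(0)\in\partial p(0)$. By strong convexity, their difference $\hat e$ satisfies $\ip{\hat e}{z}\ge c\|z\|^2$. Since $\|\tilde e-\hat e\|\le C\alpha$ and $\|\hat e\|\le C(\|x\|+\alpha)$, it follows that
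\[
\ip{\tilde e}{x}\ge c\|x\|^2-C\alpha(\|x\|+\alpha).
\]
Averaging and adding the terms from the $r_i$ completes the proof.
\end{proof}

Inequality \eqref{sign} has the form of the hypothesis in \eqref{body}. Combining the two gives our main result.

\begin{theorem}\label{thm:main}
Let Assumptions \ref{as:convex}, \ref{as:bounded} and \ref{as:pw} hold. Run the IG method \eqref{IG} with stepsize $\alpha_k=R/k^s$ and any choice of subgradients.
\begin{itemize}
\item[$(i)$] If $s=1$, then $\dist_k$ is $\bigO(1/k)$ for $R>1/c$, is $\bigO(\log k/k)$ for $R=1/c$, and is $\bigO(1/k^{Rc})$ for $R<1/c$.
\item[$(ii)$] If $0<s<1$, then $\dist_k=\bigO(1/k^s)$.
\item[$(iii)$] There are $\bar\alpha,M>0$, depending only on the components and on $\X$, such that for $s=0$ and $\alpha=R\le\bar\alpha$,
\[
\dist_{k+1}\le M\big((1-c\alpha)^k+\alpha\big)\qquad\text{for all }k\ge1 .
\]
\end{itemize}
\end{theorem}

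\begin{proof}
Take $\A$ from Lemma \ref{lem:split} and the corresponding body $B$ from Lemma \ref{lem:body}, so that $\|b\|\le\rho$ on $B$. Consider a late cycle, and write $\gamma=\gamma_k$ and $y=x-\alpha e$. Then $x^+=y-\alpha\sum_a\lambda_aa$.

Every point of the segment $[y,x^+]$ is within $C\alpha$ of $x$. By \eqref{sign} and \eqref{gamma}, there is thus a constant $C_0$ such that
\begin{equation}\label{slab}
\ip za\ge-C_0\gamma\qquad\text{for all }z\in[y,x^+]\text{ and all $a$ with }\lambda_a>0 .
\end{equation}
Set $\beta_k=C_0\gamma_k$ and $V_k=d(x_1^k,\beta_kB)$. Then $V_k\le\dist_k\le V_k+\rho\beta_k$, which gives the first two conditions in \eqref{target}. We verify the third in three steps.

\emph{Step 1: the kinks.} The function $\frac12d(\cdot,\beta_kB)^2$ is differentiable, with gradient $z-P_{\beta_kB}z$ at $z$. By \eqref{slab} and \eqref{body}, its derivative in the direction $-\sum_a\lambda_aa$ is nonpositive along $[y,x^+]$. Therefore
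\begin{equation}\label{step1}
d(x^+,\beta_kB)\le d(y,\beta_kB).
\end{equation}

\emph{Step 2: the curvature.} Let $w=x-P_{\beta_kB}x$. Then $\|w\|=V_k$, $\|x-w\|\le C\gamma$ and $d(y,\beta_kB)\le\|w-\alpha e\|$. From \eqref{curv} and $\alpha\le C\gamma$,
\[
\|e\|\le C(V_k+\gamma),\qquad \ip ew\ge cV_k^2-C\gamma(V_k+\gamma).
\]
If $V_k\le\gamma$, then $\|w-\alpha e\|\le V_k+C\alpha\gamma$, and also $c\alpha V_k\le c\alpha\gamma$. If $V_k>\gamma$, the inequality $\sqrt{V_k^2+h}\le V_k+h/(2V_k)$ gives
\[
\|w-\alpha e\|\le V_k-\alpha\frac{\ip ew}{V_k}+\frac{\alpha^2\|e\|^2}{2V_k}\le(1-c\alpha)V_k+C\alpha\gamma+C\alpha^2V_k .
\]
Since $V_k$ is bounded, in both cases
\begin{equation}\label{step2}
d(y,\beta_kB)\le(1-c\alpha)V_k+C\alpha\gamma .
\end{equation}

\emph{Step 3: shrinking the body.} By \eqref{gamma},
\[
V_{k+1}\le d(x^+,\beta_kB)+\rho(\beta_k-\beta_{k+1})\le d(x^+,\beta_kB)+C\alpha\gamma .
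\]
With \eqref{step1} and \eqref{step2}, this proves \eqref{target}. The theorem now follows from Lemma \ref{lem:reduce}.
\end{proof}

\begin{remark}\label{rem:constant}
The constant can be made explicit when each $p_i$ has an $L_i$-Lipschitz gradient and each $r_i$ is polyhedral, as for support vector machines. Put $L=\sum_iL_i$.

In this case $a_{qj}=0$ for $q=p_i$, and $e_{qj}=0$ for $q=r_i$. So \eqref{twomono} gives $\ip{a_{qj}}{x_q}\ge0$, and we may normalize the nonzero vectors of $\A$. The construction in Lemma \ref{lem:body} then has $1\le\rho\le(1+1/\theta)^\ell$. In late cycles $\|e\|\le mG$, so Step 1 holds with $\beta_k=2mG\alpha_k$.

With $b=P_{\beta_kB}x$, the vector $e$ differs from $\nabla p(x)-\nabla p(b)$ by at most $L(mG\alpha_k+\rho\beta_k)$. A gradient step on $p$ contracts distances by the factor $1-c\alpha_k$ when $\alpha_k\le1/L$. Hence $U_k=V_k+\rho\beta_k\ge\dist_k$ satisfies
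\[
U_{k+1}\le(1-c\alpha_k)U_k+5\rho LGm\,\alpha_k^2 .
\]
For $s=1$ and $Rc>1$, the quantitative form of Chung's lemma \cite[Section 2]{GOP} gives
\[
\limsup_{k\to\infty}k\,\dist_k\le5\rho\,\frac{R^2LGm}{Rc-1}.
\]
This is the bound of \cite{GOP} for smooth components multiplied by $5\rho$, a factor that depends only on the directions in $\A$.
\end{remark}

\begin{remark}\label{rem:variants}
The proofs use the method only through \eqref{cycle}. The order of the components may therefore change arbitrarily between cycles. Any inner step may also be replaced by a proximal step, for which $g_i^k\in\partial f_i(x_{i+1}^k)$. In objective values, Theorem \ref{thm:main} gives $f(x_1^k)-f(x^*)\le mG\,\dist_k=\bigO(1/k)$ for $s=1$ and $Rc>1$, with no logarithmic factor.
\end{remark}

The constant-stepsize complexity proved in \cite{GOP} for smooth components also carries over.

\begin{corollary}\label{cor:complexity}
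Let Assumptions \ref{as:convex} and \ref{as:pw} hold, and fix the initial point. For small $\varepsilon>0$, IG with a suitable constant stepsize satisfies $\dist_k\le\varepsilon$ after $\bigO(\varepsilon^{-1}\log(1/\varepsilon))$ cycles.
\end{corollary}

\begin{proof}
By Remark \ref{rem:bounded}, one ball $\X$ serves for all small stepsizes. In part $(iii)$ of Theorem \ref{thm:main}, take $\alpha=\varepsilon/(2M)$ and $k\ge(c\alpha)^{-1}\log(2M/\varepsilon)$.
\end{proof}

\subsection{Rate for semialgebraic component functions}

Euclidean norms, nuclear norms and largest eigenvalues are in general not piecewise smooth. They are semialgebraic, meaning that their graphs are finite unions of sets defined by finitely many polynomial equations and inequalities. For such components the fast rate holds generically, with no further condition on the kinks.

\begin{theorem}\label{thm:generic}
Let $f_1,\dots,f_m$ be semialgebraic and satisfy Assumption \ref{as:convex}. There is a set $Z\subset\R^n$ of Lebesgue measure zero with the following property. If $v\notin Z$ and $f_1$ is replaced by $f_1-\ip v\cdot$, then every run of IG on the resulting problem that satisfies Assumption \ref{as:bounded} obeys conclusions $(i)$--$(iii)$ of Theorem \ref{thm:main}.
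\end{theorem}

Here $x^*$ is the minimizer of the perturbed problem. The proof is in Appendix \ref{app}. For almost every $v$, this minimizer lies on a manifold along which all components are smooth and across which the sum grows linearly. The iterates stay within $\bigO(\gamma_k)$ of the manifold, and their projections onto it follow a perturbed gradient method. Corollary \ref{cor:complexity} extends to this setting with the same proof.

\subsection{Lower bounds}

The order $1/k^s$ cannot be improved, since it is attained by quadratic components \cite[Section 3.3]{GOP}. We now examine the hypotheses. In this subsection $0<s\le1$, points of $\R^2$ are written $x=(u,v)$, and $x_1^k=(u_k,v_k)$.

The first example shows that \eqref{linreg} cannot be omitted. Its components are piecewise quadratic, but the cells $\{v\ge u^2\}$ and $\{v\le-u^2\}$ meet tangentially.

\begin{proposition}\label{prop:tangent}
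Let
\[
f_1=3|v|+v^2-12v,\qquad f_2=\max\{u^2,v\}+24v,\qquad f_3=\max\{u^2,-v\}-12v .
\]
Their sum is strongly convex with $c=2$ and $x^*=0$. Every run of IG in which $u_k$ never vanishes is bounded and satisfies $\dist_k\ge\frac14\sqrt{\alpha_k}$ for all large $k$.
\end{proposition}

Such runs are easy to obtain. It suffices that $u_1\ne0$, that no stepsize equals $1/2$, and that ties are resolved by taking the gradient of one active piece. For example, $\alpha_k=3/(4k)$ has $Rc>1$, and the proposition and \eqref{gamma} then give $\dist_k=\Theta(1/\sqrt k)$.

\begin{proof}
The sum is $u^2+v^2+3|v|+\max\{u^2,|v|\}$, which proves the first claim. Take $k\ge3$ with $\alpha=\alpha_k\le1/4$. One cycle gives
\[
v_{k+1}=(1-2\alpha)v_k-\alpha(3\sigma+\lambda-\lambda'),\qquad \sigma\in\partial|\cdot|(v_k),\quad\lambda,\lambda'\in[0,1].
\]
Thus $|v_{k+1}|\le\max\{|v_k|-2\alpha_k,4\alpha_k\}$. Since $\sum_k\alpha_k=\infty$ and $6\alpha_k\le8\alpha_{k+1}$, we have $|v_k|\le8\alpha_k$ for all large $k$.

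For these $k$, the second coordinate lies in $[\alpha,23\alpha]$ when $f_2$ is processed, and it is at most $-\alpha$ when $f_3$ is processed. If $u_k^2<\alpha$, only the linear piece of each maximum is active, so $u_{k+1}=u_k$. In every case, each of these two steps multiplies the first coordinate by a number in $[1/2,1]$. The run is therefore bounded, and
\[
|u_{k+1}|\ge\min\{|u_k|,\tfrac14\sqrt{\alpha_k}\}.
\]
Since $u_k\ne0$ and $\alpha_k\downarrow0$, the lower bound follows by induction.
\end{proof}

In the next two examples the strong convexity comes from smooth terms. Part $(i)$ shows that piecewise smoothness of the $r_i$ cannot be omitted from Theorem \ref{thm:main}, and that the set $Z$ in Theorem \ref{thm:generic} cannot always be empty. Part $(ii)$ satisfies Assumption \ref{as:pw}. It shows that the constant in the rate cannot be bounded using only the stepsize rule, $m$, $n$, $c$, the Lipschitz constants and the number of pieces.

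\begin{proposition}\label{prop:cone}
Let $f_1=\varphi+\frac12\|x\|^2+2v$ and $f_2=\varphi+\frac12\|x\|^2-2v$. In both cases below, $x^*=0$, every run of IG is bounded, and the stated inequality holds for all large $k$.
\begin{itemize}
\item[$(i)$] If $\varphi(x)=\|x\|-u$, then $\dist_k\ge\alpha_k^{2/3}/24$.
\item[$(ii)$] If $\varphi(x)=\max\{0,|v|-\delta u\}$ with $0<\delta\le1/4$, then $\dist_k\ge\alpha_k/(16\delta)$.
\end{itemize}
\end{proposition}

\begin{proof}
Since $\varphi\ge0=\varphi(0)$, the minimizer is $0$. Boundedness follows from Remark \ref{rem:bounded}. Every subgradient of $\varphi$ has the form $(-a,b)$ with $0\le a\le2$ and $|b|\le1$. An inner step is therefore
\[
u'=(1-\alpha)u+\alpha a,\qquad v'=(1-\alpha)v-\alpha(b\pm2).
\]
Take $k$ large, so that in particular $\alpha=\alpha_k\le1/2$. Then $|v|+|v'|\ge\alpha$. Hence at least one of the two subgradients in each cycle is evaluated at a point with $|v|\ge\alpha/2$. If $u<0$, then $a\ge1$ in case $(i)$ and $a=\delta$ in case $(ii)$. So the first coordinate eventually becomes nonnegative, and it stays so.

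Put $\tau_k=\alpha_k^{2/3}/6$ in case $(i)$, and $\tau_k=\alpha_k/(4\delta)$ in case $(ii)$. We claim that if $0\le u_k\le\tau_k$, then $a>4\tau_k$ at an evaluation point with $|v|\ge\alpha/2$.

In case $(i)$, we have $2\alpha\le\tau_k$ for large $k$. Both evaluation points then have $0\le u\le2\tau_k$, and
\[
a=1-\frac u{\|x\|}\ge\frac{v^2}{2(u^2+v^2)}\ge\frac{\alpha^2}{40\tau_k^2}=\frac{216}{40}\tau_k>4\tau_k .
\]
In case $(ii)$, both evaluation points have $\delta u\le\delta(\tau_k+\alpha\delta)<\alpha/2$. Hence $a=\delta$, which exceeds $4\tau_k$ once $\alpha<\delta^2$. This proves the claim.

Consequently, if $u_k\le\tau_k$, then $u_{k+1}\ge(1-2\alpha)u_k+\alpha a/2>u_k$. If $u_k>\tau_k$, then $u_{k+1}\ge(1-\alpha)^2u_k\ge\tau_k/4$. Thus $u_k$ is eventually positive and satisfies $u_{k+1}\ge\min\{u_k,\tau_k/4\}$. Since $\tau_k\downarrow0$, we get $u_k\ge\tau_k/4$ for all large $k$.
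\end{proof}

\section{Conclusion}

The distance rates proved in \cite{GOP} for smooth convex components remain valid for piecewise smooth components satisfying Assumption \ref{as:pw}, and for almost every linear perturbation of a semialgebraic problem. On these problems the incremental subgradient method converges at rate $\bigO(1/k)$ with stepsize $R/k$ and $R>1/c$, where the general nonsmooth theory gives $\bigO(1/\sqrt k)$. The slower rate does occur on a fixed piecewise quadratic problem with tangential kinks.

The constant in the faster rate must depend on the geometry of the kinks. Our bound on it can be exponential in the dimension of the span of $\A$. We do not know whether a polynomial bound in $\ell$ and $1/\theta$ holds.

\appendix
\section{Proof of Theorem \ref{thm:generic}}\label{app}

For a submanifold $\M\subset\R^n$, let $T_y$ and $N_y$ be its tangent and normal spaces at $y$. Let $\nabla_\M q$ be the gradient of the restriction of $q$ to $\M$. We use the reinforced projection formula of Bianchi, Hachem and Schechtman \cite{BHS}; see also \cite{DDJ}.

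\begin{lemma}[\cite{BHS}]\label{lem:strat}
Let $q:\R^n\to\R$ be locally Lipschitz and semialgebraic. Then $\R^n$ has a finite partition into semialgebraic $C^4$ submanifolds $\M$, on each of which $q$ is $C^4$, with the following property. Every point of $\M$ has a neighborhood $U$ in $\R^n$ and a constant $C$ such that
\begin{equation}\label{proj}
\|P_{T_y}\xi-\nabla_\M q(y)\|\le C\|x-y\|\qquad\text{for all }y\in\M\cap U,\ x\in U,\ \xi\in\partial q(x),
\end{equation}
where $\partial q$ is the Clarke subdifferential.
\end{lemma}

Inequality \eqref{proj} passes to submanifolds of $\M$, by projecting onto their tangent spaces. After a common refinement, one partition therefore works for all the $f_i$. It also works after linear functions are added to them.

Step 1 below is a genericity argument in the spirit of \cite{BDL}. Steps 2 and 3 adapt the shadow iteration of \cite{DDJ} to cycles of IG.

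\emph{Step 1: the exceptional set.} Fix a manifold $\M$ of the partition. Taking $x=y$ in \eqref{proj} and summing over the components gives
\[
\partial f(y)\subset A(y):=\nabla_\M f(y)+N_y\qquad\text{for }y\in\M .
\]
The pairs $(y,v)$ with $y\in\M$ and $v\in A(y)$ form an $n$-dimensional $C^1$ manifold. Consider those pairs for which $v$ is a boundary point of $\partial f(y)$ in the affine space $A(y)$. They form a semialgebraic, hence measurable, subset. Each of its fibers is the boundary of a convex set, so it is null in $A(y)$; it is empty if $A(y)$ is a point. By Fubini's theorem the subset is null, and so is its image in $\R^n$ under $(y,v)\mapsto v$. Let $Z$ be the union of these finitely many images.

Fix $v\notin Z$. The minimizer $x^*$ of $f-\ip v\cdot$ lies on some manifold $\M$ of the partition and satisfies $v\in\partial f(x^*)$. Hence $v$ is interior to $\partial f(x^*)$ in $A(x^*)$. From now on $f$ denotes the perturbed sum, $x^*=0$, $T=T_0$ and $N=N_0$. Then $\partial f(0)$ contains a ball of some radius $\eta>0$ around $0$ in $N$, and therefore
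\begin{equation}\label{sharp}
f(x)\ge f(0)+\eta\|P_Nx\|\qquad\text{for all }x .
\end{equation}

\emph{Step 2: the normal component.} Near $0$ we have $d(P_Tx,\M)\le C\|x\|^2$. Since $f$ is locally Lipschitz and $\nabla_\M f(0)=0$, it follows that $f(P_Tx)\le f(0)+C\|x\|^2$ near $0$. After enlarging $C$, this holds on all of $\X$.

Put $\nu_k=\|P_Nx_1^k\|$. Inequality \eqref{epssub} with $z=P_Tx$, together with \eqref{sharp} and \eqref{gamma}, gives $\ip{g}{P_Nx}\ge\eta\nu_k-C\gamma_k$. Hence
\[
\nu_{k+1}^2\le\nu_k^2-2\eta\alpha_k\nu_k+C\alpha_k\gamma_k .
\]
If $\eta\nu_k\ge C\gamma_k$, with the constant in this display, then $\nu_{k+1}\le\nu_k-\eta\alpha_k/2$. Otherwise $\nu_{k+1}\le\nu_k+mG\alpha_k=\bigO(\gamma_k)$. By \eqref{gamma}, there is thus a constant $C_1$ such that, for all $k$,
\[
\nu_{k+1}\le\max\{\nu_k-\tfrac\eta2\alpha_k,\ C_1\gamma_{k+1}\},\qquad
\nu_{k+1}\le C_1\sqrt{\gamma_{k+1}},\qquad
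\gamma_k-\gamma_{k+1}\le C_1\alpha_k\gamma_{k+1}.
\]

Choose $C_2\ge\max\{C_1,2C_1^3/\eta\}$ at least as large as the radius of $\X$. We show by induction that $\nu_k\le C_2\gamma_k$. This holds for $k=1$ because $\gamma_1\ge1$. Suppose that it holds for $k$. If $C_2\gamma_{k+1}\le\eta/(2C_1)$, the third inequality gives $\nu_k-\eta\alpha_k/2\le C_2\gamma_{k+1}$, and the first then gives the claim for $k+1$. Otherwise $C_2^2\gamma_{k+1}\ge C_1^2$, and the second inequality gives the claim. Hence
\begin{equation}\label{normal}
\nu_k\le C_2\gamma_k\qquad\text{for all }k .
\end{equation}

\emph{Step 3: the tangential component.} The nearest-point projection $\Pi$ onto $\M$ is $C^2$ near $0$, and $D\Pi(y)=P_{T_y}$ for $y\in\M$. Consider a late cycle, and let $y=\Pi(x)$ and $\gamma=\gamma_k$. By \eqref{normal} and \eqref{gamma},
\[
\|x-y\|\le\nu_k+d(P_Tx,\M)\le C\gamma,\qquad\|y\|^2\le4\|x\|^2\le C\gamma .
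\]
All the points $x_i$, and the segment $[x,x^+]$, are thus within $C\gamma$ of $y$. Applying \eqref{proj} to each component gives
\[
\Pi(x^+)=y-\alpha P_{T_y}g+\bigO(\alpha\gamma)=y-\alpha\nabla_\M f(y)+\bigO(\alpha\gamma).
\]

Let $H:T\to T$ be the Hessian of $f|_\M$ at its critical point $0$. Since $f(z)\ge f(0)+\frac c2\|z\|^2$ for all $z$, we have $H\succeq cI$. Moreover, $\nabla_\M f(y)=HP_Ty+\bigO(\|y\|^2)$. Therefore
\[
P_T\Pi(x^+)=(I-\alpha H)P_Ty+\bigO(\alpha\gamma).
\]
In late cycles $\alpha\|H\|\le1$, so $V_k=\|P_T\Pi(x_1^k)\|$ satisfies
\[
V_{k+1}\le(1-c\alpha_k)V_k+C\alpha_k\gamma_k .
\]
Finally, $V_k$ is bounded, and $\dist_k\le V_k+\|x-y\|+\nu_k\le V_k+C\gamma_k$. Thus \eqref{target} holds, and Lemma \ref{lem:reduce} completes the proof. \qed

\end{document}
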